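# Beating the Log-Density Bound for Densest k-Subgraph via Mild Spectral Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

The best polynomial-time approximation ratio known for Densest $k$-Subgraph (DkS) is $n^{1/4+\varepsilon}$. Low-rank methods do far better when only $d$ eigenvalues of the graph are comparable to the optimal density, but their running time is exponential in $d$. We show that spectral decay can be exploited in polynomial time even when $d$ is almost $n$.

If at most $n^{1-\eta}$ adjacency eigenvalues exceed half the optimal density, our algorithm has ratio $O(n^{1/4-\eta^2/100+\varepsilon})$ for every fixed $\varepsilon>0$. For $\eta\le 1/24$, the saving in the exponent improves to $\eta^2/4$. Thus any polynomial shortage of large eigenvalues breaks the $n^{1/4}$ barrier. More generally, for $k=n^\kappa$ the algorithm beats the log-density ratio $n^{\kappa(1-\kappa)}$ whenever $\sqrt d$ is polynomially smaller than both $k$ and $n/k$. It is deterministic and certifies an upper bound on the optimum.

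## 1. Introduction

In DkS we are given an unweighted graph on $n$ vertices and an integer $2\le k\le n$. We must choose $k$ vertices whose induced subgraph has maximum average degree, or *density*. We write $\mathsf{opt}$ for this maximum.

Two kinds of guarantee are known. The first holds for all graphs. For $k=n^\kappa$, the algorithm of (Bhaskara et al., 2010) has ratio $n^{\kappa(1-\kappa)+\varepsilon}\le n^{1/4+\varepsilon}$. This *log-density bound* is conjectured to be optimal at $k=\sqrt n$.

The second depends on the spectrum. The algorithm of (Papailiopoulos et al., 2014) optimizes over a rank-$d$ approximation of the adjacency matrix. It loses a factor of about 2 and twice the magnitude of the first omitted eigenvalue. It takes time $n^{O(d)}$, so it is polynomial only for constant $d$.

How much spectral decay does an efficient algorithm need in order to beat the worst-case bound? We show that any polynomial amount is enough.

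**Our Contributions.** Let $\lambda_1\ge\dots\ge\lambda_n$ be the adjacency eigenvalues, ordered by value, and write $x^+=\max(x,0)$. Fix $\varepsilon>0$. We give a deterministic algorithm that runs in time $n^{O(1/\varepsilon^2)}$, and we denote the density of its output by $\mathsf{alg}$. The parameter $d$ is not an input. The following bounds hold for all integers $1\le d<n$ at once.

**Theorem 1.** *For every graph, every $k$, and every $d=n^{1-\eta}$,*
$$\mathsf{alg}\ \ge\ \frac{\mathsf{opt}-\lambda_{d+1}^+}{n^{1/4-c\eta^2+\varepsilon}},$$
*where $c=1/100$. If $\eta\le 1/24$, one may take $c=1/4$.*

So if $\lambda_{d+1}\le\mathsf{opt}/2$ for a fixed $\eta>0$, we obtain a polynomial improvement over $n^{1/4}$. We assume nothing about the degrees, the negative eigenvalues, or the sizes of the top $d$ eigenvalues.

Theorem 1 follows from a bound for each subgraph size.

**Theorem 2.** *Let $k=n^\kappa$, $d=n^\delta$ and $\mu=\min(\kappa,1-\kappa)$. For every graph,*
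$$\mathsf{alg}\ \ge\ \frac{\mathsf{opt}-\lambda_{d+1}^+}{n^{\rho(\kappa,\delta)+\varepsilon}},\qquad \rho(\kappa,\delta)=\kappa(1-\kappa)-\frac{\kappa\mu\,(2\mu-\delta)^+}{11}.$$

The exponent $\rho$ is below the log-density exponent exactly when $\sqrt d<\min(k,n/k)$. At $k=\sqrt n$ the saving is linear in $\eta$: we get $\rho=1/4-\eta/44$.

**Computable upper bounds.** Every run certifies that
$$\mathsf{opt}\le\min_{1\le d<n}\left\{\lambda_{d+1}^++n^{\rho(\kappa,\log_n d)+\varepsilon}\,\mathsf{alg}\right\}.$$

**Limits.** We do not improve the ratio on all graphs, and we do not prove that our exponents are tight. Any graph on $n^{1-\eta}$ vertices, padded with isolated vertices, satisfies our hypothesis. Hence an exponent below $(1-\eta)/4$ would improve the worst-case bound. If $1/4$ is optimal in the worst case, the best possible saving for small $\eta$ therefore lies between $\eta^2/4$ and $\eta/4$. The algorithm is of theoretical interest, and for constant $d$ the low-rank algorithm is much stronger.

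### 1.1. Related work

*DkS algorithms:* (Feige et al., 2001) obtained an exponent slightly below $1/3$, which (Bhaskara et al., 2010) lowered to $1/4$. The latter algorithm alternates two moves on a vertex set: passing to its neighborhood, and intersecting it with the neighborhood of a guessed vertex. We use both moves, along with their argument that each move makes progress unless it exposes a dense subgraph. With its spectral part removed, our proof recovers their bound. They also observed that eigenvalues beat log-density in random graphs when $k\gg\sqrt n$. Planted models with spectral assumptions are studied in (Khanna & Louis, 2020).

*Lower bounds:* The optimality of $1/4$ is predicted by the Dense versus Random conjecture (Chlamtáč et al., 2012). It is supported by lower bounds for the Sherali–Adams and sum-of-squares hierarchies (Bhaskara et al., 2012; Jones et al., 2023).

*Low-rank methods:* Searching a low-dimensional space for dense subgraphs appears in (Alon et al., 2013; Papailiopoulos et al., 2014). The number of large eigenvalues also governs algorithms for unique games and graph partitioning (Arora et al., 2010; Barak et al., 2011; Guruswami & Sinop, 2011). These searches take time exponential in the dimension.

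The form of our guarantee, and the use of leverage scores to filter vertices, follow (Papailiopoulos et al., 2014). Thresholding single columns of a matrix is used for sparse PCA in (Chan et al., 2016). Polynomial-time ratios in terms of the dimension for the related $2\to q$ norm appear in (Hopkins & Tiegel, 2026).

Our new step uses the spectral projector to cover much of the optimal subgraph by small sets. Those sets then amplify the log-density moves at every round.

## 2. Proposed Algorithm

Let $\mathbf A$ be the adjacency matrix and let $e(X,Y)=\mathbf 1_X^T\mathbf A\mathbf 1_Y$. A $k$-set $S$ has density $e(S,S)/k$. Let $N(x)$ be the neighborhood of $x$, and put
$$\deg_W(x)=|N(x)\cap W|,\qquad \Gamma_\tau(W)=\{x:\deg_W(x)\ge\tau\},\qquad b(W)=\max_{|Y|\le k}e(W,Y).$$
Thresholds $\tau$ range over $\{1,\dots,n\}$. Note that $\Gamma_n(W)=\emptyset$.

For an integer $z\ge1$, call $W$ **quiet** if
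$$e(W,Y)\le z\max(|W|,|Y|)\quad\text{for all $Y$ with } |Y|\le k.$$

**Lemma 1.** *The following can be done in polynomial time.*

*(a) Given $W$, compute a $k$-set $\mathtt{Round}(W)$ of density at least $b(W)/(6\max(|W|,k))$.*

*(b) Decide whether $W$ is quiet. If it is not, find a nonempty $Z$ with $|Z|\le2k$ and $e(Z,Z)\ge z|Z|/2$.*

### 2.1. Candidates from a spectral projector

Consider a graph with vertex set $V$. Let $\mathbf P$ be the orthogonal projector onto the span of its top $\min(d,|V|)$ eigenvectors. We build a family of vertex sets in three steps.

**Step 1: seeds.** Sort the vertices $y$ by decreasing $P_{yy}$. For each $x$, also sort them by decreasing $|P_{xy}|$. The seeds are all prefixes of these orders, including $\emptyset$ and $V$, together with all sets $N(x)$ and $\Gamma_\tau(N(x))$.

**Step 2: filters.** A filter is a set obtained from a seed by at most $\lceil1/\varepsilon\rceil$ operations $W\mapsto\Gamma_\tau(W)$.

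**Step 3: candidates.** A candidate is a set obtained from a singleton or a filter by at most $\lceil2/\varepsilon\rceil+1$ operations
$$W\mapsto W\cap N(y),\qquad W\mapsto U\cap\Gamma_\tau\big(W\setminus\Gamma_{\tau'}(U)\big),$$
where $y$ is a vertex and $U$ is a filter. The choice $U=V$, $\tau'=n$ gives $\Gamma_\tau(W)$.

**Algorithm 1.**

1. Record $\mathtt{Round}(V(G))$. Also record a $k$-set containing $\lfloor k/2\rfloor$ edges, or all edges if there are fewer.
2. For each $d\in\{1,\dots,n-1\}$ and $z\in\{1,\dots,k\}$:
   - Let $K$ consist of the $k$ vertices of largest degree.
   - While $|K|<2k$ and some candidate of $G-K$ is not quiet in $G-K$, add to $K$ the set $Z$ from Lemma 1(b).
   - Record $\mathtt{Round}(K)$, computed in $G$.
3. Output the densest recorded set.

**Computational Complexity.** There are $n^{O(1/\varepsilon)}$ filters and $n^{O(1/\varepsilon^2)}$ candidates. They are recomputed polynomially many times. Throughout, $n$ exceeds a constant depending only on $\varepsilon$. Smaller instances are solved by enumeration.

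**Remark 1.** We describe the algorithm with exact eigenvectors. It is enough to use the projector of any symmetric matrix within operator norm 1 of $\mathbf A$. This adds $3k$ to the right side of inequality (6) below, which changes only a constant in the proof.

### 2.2. Approximation Guarantees

Fix $k=n^\kappa$ and $d=n^\delta$. Put $\alpha=1-\kappa$ and $M=n/k$. Define
$$\nu=\begin{cases}\mu(2\mu-\delta)/11,&\text{if }\mu\ge\max(\varepsilon,\delta/2),\\0,&\text{otherwise,}\end{cases}$$
and
$$p=\kappa+\nu,\qquad \omega=n^\nu,\qquad h=k^{1-p},\qquad g=n^\varepsilon h,\qquad \ell=1+\ln n.$$
Since $\nu\le2\mu^2/11$, we have $0<p\le1$ and $\nu\le\kappa(\alpha-\nu)$. We will use
$$M^p=\omega h,\qquad 1\le\omega\le h,\qquad \sum_{\tau=1}^z(z/\tau)^p\le\ell z.\tag{1}$$

The main lemma bounds the optimum once the algorithm stops finding dense pieces.

**Lemma 2.** *Consider a graph with at most $n$ vertices and maximum degree at most $zM$. Suppose that at most $d$ of its eigenvalues exceed some $\lambda\ge0$, and that all its candidates are quiet. Then every $S$ with $|S|\le k$ satisfies*
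$$e(S,S)\le\lambda k+gzk.$$

*Proof of Theorem 2.* By line 1, either the output is optimal or $\mathsf{alg}\ge2/3$. In the latter case let $z=\lfloor192\,\mathsf{alg}\rfloor+1\le194\,\mathsf{alg}$. If $z>k$, then $\mathsf{opt}\le192\,\mathsf{alg}$ and we are done. Otherwise consider the iteration $(d,z)$.

Suppose the loop ends with $|K|\ge2k$. Then $|K|<4k$ and $e(K,K)\ge zk/2$, so $b(K)\ge zk/8$. Lemma 1 gives $\mathsf{alg}\ge z/192$, a contradiction. Thus $|K|<2k$, and all candidates of $G-K$ are quiet.

Lemma 1 also gives
$$b(V(G))\le6n\,\mathsf{alg}<zn,\qquad b(K)\le12k\,\mathsf{alg}<zk/2.$$
The first bound shows that $G-K$ has maximum degree at most $zM$. By interlacing, at most $d$ of its eigenvalues exceed $\lambda_{d+1}^+$. Deleting $K$ from an optimal set $S$ lowers $e(S,S)$ by at most $2b(K)$. Lemma 2 now yields
$$\mathsf{opt}\le\lambda_{d+1}^++(g+1)z\le\lambda_{d+1}^++388\,g\,\mathsf{alg}.$$

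Finally, $g=n^{\kappa\alpha-\kappa\nu+\varepsilon}\le n^{\rho+2\varepsilon}$, because the saving in $\rho$ is below $\varepsilon$ when $\mu<\varepsilon$. Running the algorithm with $\varepsilon/3$ proves the theorem. ∎

*Proof of Theorem 1.* Put $y=|\kappa-1/2|$, so that $\mu=1/2-y$. Since $\kappa\ge\mu$,
$$\rho\le\frac14-y^2-\frac{\mu^2(\eta-2y)^+}{11}.$$
If $y\ge\eta/10$, then $y^2\ge\eta^2/100$. Otherwise $\mu\ge2/5$, and the last fraction is at least $16\eta/1375\ge\eta^2/100$.

Now let $\eta\le1/24$. If $y\ge\eta/2$, then $y^2\ge\eta^2/4$. Otherwise
$$\frac{\mu^2}{11}\ge\frac{(1-\eta)^2}{44}\ge\frac\eta2\ge\frac{\eta+2y}4,$$
so the last fraction is at least $\eta^2/4-y^2$. ∎

## 3. The Container Framework

This section proves Lemma 2 from four further lemmas, whose proofs are in the supplemental material. All four are stated under the hypotheses of Lemma 2.

**The case $k=\sqrt n$.** We begin informally. Take $z=1$, and suppose a hidden $k$-set $S$ induces degree $n^{1/4}$. Measure a set $W$ by its *quality* $|W\cap S|/\sqrt{|W|}$.

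Passing to the neighborhood multiplies $|W\cap S|$ by about $n^{1/4}$ and $|W|$ by at most $\sqrt n$. Intersecting with a neighborhood divides them by the same factors. Both moves merely preserve quality, which is why the log-density analysis stops at $1/4$.

If only $n^{1-\eta}$ eigenvalues are large, the projector supplies sets of quality $n^{\Omega(\eta)}$. Starting from one of them would give only a one-time gain. Instead, we cover a substantial part of $S$ by such sets and restrict neighborhoods to them. Quality then grows by $n^{\Omega(\eta)}$ in every round. It cannot exceed $n$, so some move must expose a dense subgraph.

### 3.1. Constructing containers

In a quiet set, few edges can concentrate on the same endpoints.

**Lemma 3.** *Let $W$ be quiet and $|T|\le k$. The set $Y=\{y\in T:\deg_W(y)>z\}$ satisfies $e(W,Y)\le z|W|$. Consequently,*
$$e(W,T)\le z|W|+\sum_{\tau=1}^z|\Gamma_\tau(W)\cap T|.\tag{2}$$

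We treat vertices of high leverage separately. If $\nu>0$, put
$$\theta=n^{\delta-1+2\nu/p},\qquad U_0=\{y:P_{yy}>\theta\}.$$
If $\nu=0$, put $U_0=V$. In both cases $U_0$ is a seed. Since $\operatorname{tr}\mathbf P\le d$, we have $|U_0|\le n^{1-2\nu/p}$. Together with $\omega\le h$, this gives
$$\max(|U_0|,k)^p\le k/\omega.\tag{3}$$

Call $T\subseteq V\setminus U_0$ **rich** if $|T|\le k$, its induced subgraph has minimum degree at least $gz/8$, and $e(T,T)\ge\lambda k+gzk/4$. A **container** for $T$ is a filter $U$ with
$$|U\cap T|\ge\omega\max(|U|,k)^p.$$

**Lemma 4.** *Every rich set has a container.*

This is the only lemma that uses the eigenvalue hypothesis. Applying it repeatedly gives a cover.

**Lemma 5.** *Suppose $|S|\le k$ and $e(S,S)>\lambda k+gzk$. Then there are filters $U_j$, numbers $M_j\ge1$, and a nonempty bipartite subgraph $H$ with sides $S_1,S_2\subseteq S$, such that:*

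1. *$H$ has minimum degree at least $gz/32$.*
2. *$\sum_jM_j^p\le2h/\omega$.*
3. *Each $y\in S_2$ has an index $j$ for which $y\in U_j$ and every $H$-neighbor $w$ of $y$ has $\deg_{U_j}(w)\le zM_j$.*

### 3.2. Amplifying with containers

The trivial cover by $V$ has cost $M^p=\omega h$. The cover in Lemma 5 has cost at most $2h/\omega$. So a move into $S_2$ gains the factor $\omega$ that the return move loses, and the slack $n^\varepsilon$ in $g$ accumulates.

**Lemma 6.** *No subgraph $H$ as in Lemma 5 exists.*

Lemmas 5 and 6 together prove Lemma 2.

## References

Alon, N., Lee, T., Shraibman, A., and Vempala, S. The approximate rank of a matrix and its algorithmic applications. In *STOC*, 2013.

Arora, S., Barak, B., and Steurer, D. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

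Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U., and Vijayaraghavan, A. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*, 2010.

Bhaskara, A., Charikar, M., Guruswami, V., Vijayaraghavan, A., and Zhou, Y. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. In *SODA*, 2012.

Chan, S. O., Papailiopoulos, D., and Rubinstein, A. On the approximability of sparse PCA. In *COLT*, 2016.

Chlamtáč, E., Dinitz, M., and Krauthgamer, R. Everywhere-sparse spanners via dense subgraphs. In *FOCS*, 2012.

Feige, U., Kortsarz, G., and Peleg, D. The dense $k$-subgraph problem. *Algorithmica*, 29(3):410–421, 2001.

Guruswami, V. and Sinop, A. K. Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives. In *FOCS*, 2011.

Hopkins, S. B. and Tiegel, S. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.

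Jones, C., Potechin, A., Rajendran, G., and Xu, J. Sum-of-squares lower bounds for densest $k$-subgraph. In *STOC*, 2023.

Khanna, Y. and Louis, A. Planted models for the densest $k$-subgraph problem. arXiv:2004.13978, 2020.

Papailiopoulos, D. S., Mitliagkas, I., Dimakis, A. G., and Caramanis, C. Finding dense subgraphs via low-rank bilinear optimization. In *ICML*, 2014.

---

# Supplemental Material

We repeatedly use the following averaging fact. If nonnegative numbers satisfy $\sum_i a_i\ge a>0$ and $\sum_i c_i\le c$, then some $i$ has $a_i>0$ and $a_i\ge(a/c)\,c_i$.

## 1. Proof of Lemma 1: Rounding

(a) Let $Y$ consist of the $k$ vertices with largest $\deg_W$, so that $e(W,Y)=b(W)$. Let $X$ consist of the $\min(|W|,k)$ vertices of $W$ with largest $\deg_Y$. Then $Z=X\cup Y$ has between $k$ and $2k$ vertices, and
$$e(Z,Z)\ge e(X,Y)\ge\frac{k\,b(W)}{\max(|W|,k)}.$$
Deleting a minimum-degree vertex from a $j$-vertex graph keeps at least a $(j-2)/j$ fraction of its edges. Repeating this until $k$ vertices remain keeps a fraction of at least $\frac{k(k-1)}{2k(2k-1)}\ge\frac16$.

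(b) For each size of $Y$, sorting by $\deg_W$ finds the maximum of $e(W,Y)$. Suppose $e(W,Y)>z\max(|W|,|Y|)$, and let $j=\min(|W|,|Y|)\le k$. Shrink the larger set to the $j$ vertices with the most neighbors in the smaller one. The resulting sets $X',Y'$ satisfy $e(X',Y')>zj$. Take $Z=X'\cup Y'$. ∎

## 2. Proof of Lemma 3: Spreading

If $|Y|>|W|$, then $e(W,Y)>z|Y|$ contradicts quietness. Hence $|Y|\le|W|$, and quietness gives $e(W,Y)\le z|W|$. Each $y\in T\setminus Y$ lies in exactly $\deg_W(y)$ of the sets $\Gamma_1(W),\dots,\Gamma_z(W)$. This proves (2). ∎

## 3. Proof of Lemma 4: Finding a container

If $\nu=0$, there are no rich sets. So assume $\nu>0$, which implies $\alpha\ge\varepsilon$ and $2\mu>\delta$. Put
$$s=\lceil\kappa/\alpha\rceil\le1/\alpha,\qquad Q=\omega^{s+1}.$$
Then $M^s\ge k$ and $s\le1/\varepsilon$. Suppose, for a contradiction, that a rich set $T$ has no container.

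### 3.1. Every seed has low quality

We claim that
$$|W\cap T|\le Q|W|^p\quad\text{for every seed }W.\tag{4}$$

Suppose a seed $W_0$ violates (4), and let $u_0=|W_0|\ge1$. We construct sets $W_i$, each obtained from $W_0$ by $i$ operations $\Gamma_\tau$, and numbers $u_i$ such that
$$u_i\ge\max(|W_i|,M^i),\qquad |W_i\cap T|\ge\omega^{s+1-i}u_i^p.$$
We stop as soon as $u_i\ge k$. This happens for some $i\le s$, and then $W_i$ is a container.

For the inductive step, write $W=W_i$, $u=u_i<k$ and $a=|W\cap T|$. We have $a\ge u^p\ge u/h$. The minimum degree of $T$ gives
$$e(W,T)\ge agz/8\ge n^\varepsilon zu/8.$$
Since $W$ is quiet, (2) implies $\sum_{\tau\le z}|\Gamma_\tau(W)\cap T|\ge agz/16$.

Put $u'_\tau=uzM/\tau$. Then $u'_\tau\ge uM$ for $\tau\le z$, and the degree bound gives $u'_\tau\ge|\Gamma_\tau(W)|$. By (1),
$$\sum_{\tau\le z}(u'_\tau)^p\le\ell z\,u^p\omega h.$$
So some $\tau$ satisfies
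$$\frac{|\Gamma_\tau(W)\cap T|}{(u'_\tau)^p}\ge\frac a{u^p}\cdot\frac{n^\varepsilon}{16\ell\omega}\ge\frac{a}{\omega u^p}.$$
Take $W_{i+1}=\Gamma_\tau(W)$ and $u_{i+1}=u'_\tau$. This completes the induction and proves (4).

### 3.2. The top eigenspace captures part of $T$

Let $r=\max(1,2p)$. For every $x$,
$$|N(x)|\le zM,\qquad |\Gamma_\tau(N(x))|\le z^2M^2/\tau.$$
These sets are seeds. By (2), (4) and (1),
$$e(N(x),T)\le z^2M+Q\ell z^{1+p}M^{2p}\le2\ell Qz^2M^r.$$
Summing over $x\in T$ gives
$$\|\mathbf A\mathbf 1_T\|^2=\sum_{x\in T}e(N(x),T)\le2\ell Qz^2kM^r.\tag{5}$$
This bound is why we need no assumption on the sizes of the top eigenvalues.

All eigenvalues outside the range of $\mathbf P$ are at most $\lambda$. Therefore
$$e(T,T)\le\lambda k+\langle\mathbf P\mathbf 1_T,\mathbf A\mathbf 1_T\rangle\le\lambda k+\|\mathbf P\mathbf 1_T\|\,\|\mathbf A\mathbf 1_T\|.\tag{6}$$
Since $T$ is rich, (5) and (6) imply
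$$\sum_{x,y\in T}P_{xy}=\|\mathbf P\mathbf 1_T\|^2\ge\frac{g^2k}{32\ell QM^r}.$$
Fix $x\in T$ such that
$$R:=\sum_{y\in T}|P_{xy}|\ge\frac{g^2}{32\ell QM^r}.\tag{7}$$

### 3.3. Bounding one row of the projector

Because $T$ avoids $U_0$, we have $\sum_yP_{xy}^2=P_{xx}\le\theta$. Also, $|P_{xy}|\le\sqrt{P_{xx}P_{yy}}\le\theta$ for $y\in T$.

List the vertices by decreasing $|P_{xy}|$, as in Step 1. The entry at position $i$ is at most $\sqrt{\theta/i}$. If the $j$-th member of $T$ occurs at position $i$, then (4) gives $j\le Qi^p$. Its entry is therefore at most
$$\min\left\{\theta,\ \sqrt\theta\,(Q/j)^{1/(2p)}\right\}.\tag{8}$$

We will deduce that
$$QM^rR\le\ell h^2.\tag{9}$$
Together with (7), this gives $n^{2\varepsilon}\le32\ell^2$, which is false for large $n$.

**Case $p\le1/2$.** Here $\kappa<1/2$, so $\mu=\kappa$, $s=r=1$ and $Q=\omega^2$. Using $\min(a,c)\le a^{1-2p}c^{2p}$, we bound (8) by $Q\theta^{1-p}/j$. Thus $R\le\ell Q\theta^{1-p}$.

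Since $1-p=\alpha-\nu$, the base-$n$ logarithm of $QMR/(\ell h^2)$ is at most
$$
\begin{aligned}
4\nu+\alpha+(1-p)\left(\delta-1+\frac{2\nu}p-2\kappa\right)
&=-\alpha(2\kappa-\delta)+\nu\left(3-\delta+2\kappa+\frac2p\right)\\
&\le-\frac{2\kappa-\delta}2+\frac{4\nu}\kappa\\
&=-\left(\frac12-\frac4{11}\right)(2\kappa-\delta)<0.
\end{aligned}
$$

**Case $p>1/2$.** Here $M^r=\omega^2h^2$. Summing the second term of (8) over $j\le k$ gives
$$R\le\ell\,Q\sqrt\theta\,k^{1-1/(2p)}.$$
Moreover,
$$\log_n\sqrt\theta\le\frac{\delta-1}2+2\nu,\qquad \log_nk^{1-1/(2p)}=\kappa-\frac12+\frac\nu{2p}\le\kappa-\frac12+\nu.$$
So the base-$n$ logarithm of $QM^rR/(\ell h^2)$ is at most
$$\frac\delta2-\alpha+(2s+7)\nu.$$

If $\kappa\ge1/2$, then $\mu=\alpha$ and $2s+7\le11/(2\alpha)$. Hence $(2s+7)\nu\le\alpha-\delta/2$.

If $\kappa<1/2$, then $s=1$ and $9\nu\le\frac9{22}(2\kappa-\delta)\le\alpha-\delta/2$.

In both cases the logarithm is at most zero. This proves (9), and with it the lemma. ∎

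## 4. Proof of Lemma 5: Covering a dense subgraph

Start with $T_0=S\setminus U_0$. While $e(T_0,T_0)\ge\lambda k+gzk/2$, do the following.

In a copy of $T_0$, repeatedly delete vertices of induced degree below $gz/8$. This lowers the quadratic form by at most $gzk/4$, so it leaves a rich set $T$. Choose a container $U_j$ for $T$ by Lemma 4, and replace $T_0$ by $T_0\setminus U_j$.

Put $M_j=\max(|U_j|,k)/k$, including for $j=0$. Round $j\ge1$ removes at least $\omega(kM_j)^p$ vertices, and at most $k$ vertices are removed in total. Together with (3), this gives
$$\sum_{j\ge0}M_j^p\le2h/\omega.$$
In particular, there are at most $2h$ filters $U_j$.

At the end, more than $gzk/4$ edges inside $S$ have an endpoint outside $T_0$. Assign each $y\in S\setminus T_0$ an index $j(y)$ with $y\in U_{j(y)}$. Orient each of these edges toward an endpoint outside $T_0$.

Let $B_j=\{w:\deg_{U_j}(w)>zM_j\}$. If $B_j$ contained a $k$-set $Y$, then $e(U_j,Y)>z\max(|U_j|,k)$, contradicting the quietness of $U_j$. So $|B_j|<k$. The set $B_j$ is itself a candidate, and its quietness gives $e(B_j,S)\le zk$.

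Discard each arc $w\to y$ with $w\in B_{j(y)}$. This removes at most $2hzk\le gzk/8$ arcs, so at least $gzk/8$ remain.

By averaging over bipartitions, some partition of $S$ has at least $gzk/32$ of the remaining arcs going from its first part to its second. These arcs form a bipartite graph on at most $k$ vertices. It contains a nonempty subgraph $H$ of minimum degree at least $gz/32$. Let $S_1$ be the tails and $S_2$ the heads of its arcs. All three properties hold. ∎

## 5. Proof of Lemma 6: Growth of the quality

Suppose $H$ exists. A *state* is a nonempty candidate $W$ together with a side $i\in\{1,2\}$. Its quality is
$$q=\frac a{u^p},\qquad\text{where } a=|W\cap S_i|,\quad u=|W|.$$
We start from a singleton in $S_1$, which has quality 1. From a state with $q\ge1$ we make one of three moves.

**Move A: $u>k$.** Consider the sets $W_y=W\cap N(y)$ for $y\in S_{3-i}$. The minimum degree of $H$ gives
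$$\sum_y|W_y\cap S_i|\ge agz/32.$$
Quietness gives $\sum_y|W_y|=e(W,S_{3-i})\le zu$. By concavity,
$$\sum_y|W_y|^p\le k^{1-p}(zu)^p\le hzu^p.$$
So some $W_y$, on the same side $i$, has quality at least $qn^\varepsilon/32$.

**Move B: $u\le k$ and $i=1$.** Here $a\ge u^p\ge u/h$. At least $agz/32\ge2zu$ edges of $H$ leave $W\cap S_1$. By Lemma 3, at least $agz/64$ of them end at vertices $y\in S_2$ with $\deg_W(y)\le z$.

Define
$$W_j=\{w\in W:\deg_{U_j}(w)\le zM_j\},\qquad W_{j,\tau}=U_j\cap\Gamma_\tau(W_j).$$
Each $W_{j,\tau}$ arises from $W$ by one operation of Step 3. If $y$ has index $j$, then property 3 places $y$ in $U_j$ and places all its $H$-neighbors from $W$ in $W_j$. Hence
$$\sum_j\sum_{\tau\le z}|W_{j,\tau}\cap S_2|\ge agz/64.$$

On the other hand, $|W_{j,\tau}|\le e(W_j,U_j)/\tau\le uzM_j/\tau$. By (1) and property 2,
$$\sum_j\sum_{\tau\le z}|W_{j,\tau}|^p\le2\ell z\,u^ph/\omega.$$
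So some $W_{j,\tau}$, on side 2, has quality at least $q\,\omega n^\varepsilon/(128\ell)$.

**Move C: $u\le k$ and $i=2$.** Repeat the argument of Move B with the sides exchanged, using the single filter $V$ and the degree bound $zM$. The sum of $p$-th powers is now at most $\ell zu^pM^p=\ell zu^p\omega h$. So some $\Gamma_\tau(W)$, on side 1, has quality at least $q\,n^\varepsilon/(64\ell\omega)$.

For large $n$, Moves A, B and C multiply the quality by at least $n^{\varepsilon/2}$, $\omega n^{\varepsilon/2}$ and $n^{\varepsilon/2}/\omega$, respectively. Moves B and C alternate, and B comes first. After $t$ moves the quality is therefore at least $n^{t\varepsilon/2}$. In particular, the condition $q\ge1$ always holds.

Step 3 allows $\lceil2/\varepsilon\rceil+1$ moves, after which the quality exceeds $n$. But every state has quality at most $k\le n$. This contradiction proves the lemma. ∎
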